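# Efficient parameter estimation in two-parameter Poisson–Dirichlet hidden Markov models from a fixed time window

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $0<\alpha<1$, the strength parameter $\theta$ cannot be estimated consistently from one Ewens–Pitman partition, however large. We show that it can be estimated from an arbitrarily short time window when the population follows the stationary two-parameter Poisson–Dirichlet diffusion, and we determine the exact limit of precision. The data are unlabelled partitions of size $n$, collected at a number of equally spaced times proportional to $n$. For $\theta>0$ the model is locally asymptotically mixed normal, with rate $n^{(1+\alpha)/2}$ for $\alpha$, rate $n^{(1-\alpha)/2}$ for $\theta$, and an explicit random information matrix. On compact parameter sets, marginal maximum likelihood is efficient and a Bernstein–von Mises theorem holds. Although the likelihood sums over all matchings of blocks across time, its score is asymptotically linear in the rarefaction curves of the samples, up to slowly varying weights. A closed-form estimator that uses a slowly growing number of rarefaction levels therefore attains the same bound without any filtering. No deterministic design with the same total sample size gives a faster rate for $\theta$.

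## 1 Introduction

We consider the estimation of the parameters $(\alpha,\theta)$ of the Poisson–Dirichlet diffusion of Petrov (2009) from a time series of unlabelled partitions. Each observation lists the group sizes in a sample from the current population. Groups are not matched from one time to the next.

Dalla Pria, Ruggiero and Spanò (2025) introduced this hidden Markov model and derived its exact filter, a finite mixture indexed by coagulations of partitions. They estimate $(\alpha,\theta)$ by maximizing the resulting marginal likelihood, and they prune the mixture to keep it computable. Their work leaves three questions open. Do the data determine the parameters? With what precision? Is the combinatorial sum needed to reach that precision?

The static theory is discouraging. For $0<\alpha<1$, the laws $\mathrm{PD}_{\alpha,\theta}$ with different $\theta$ are mutually absolutely continuous (Pitman and Yor, 1997), so even a census does not reveal $\theta$. From one sample of size $n$, the maximum likelihood estimator of $\alpha$ is mixed normal at rate $n^{\alpha/2}$, while that of $\theta$ is inconsistent (Koriyama, Matsuda and Komaki, 2026). Related results are due to Franssen and van der Vaart (2022) and Balocchi, Favaro and Naulet (2026). Ascolani, Beraha and Favaro (2026) give $\theta$ an asymptotic role by letting it grow with $n$.

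Existing results for dynamic models do not settle the questions either. The classical likelihood theory of hidden Markov models keeps the transition and emission laws fixed and lets the horizon grow (Bickel, Ritov and Rydén, 1998). Malgieri, Ascolani, Giordano and Ruggiero (2026) allow large samples, but they study the state of a finite-type Wright–Fisher model at finitely many times. Moreover, $\alpha$ and $\theta$ enter only the drift of the diffusion. For a regular finite-dimensional diffusion, drift parameters cannot be estimated consistently on a bounded interval.

We answer the three questions for $0<\alpha<1$ and $\theta>0$, with samples of size $n$ at $N\asymp n$ equally spaced times in a fixed window. Both parameters are estimable at polynomial rates, and this design is rate-optimal for $\theta$ (Theorem 1). The model is locally asymptotically mixed normal with an explicit information matrix (Theorem 2). Likelihood and Bayesian inference attain the corresponding bound (Theorem 3), and so does an estimator that never evaluates the likelihood (Theorem 4). The information comes from the types of frequency about $1/n$. There are about $n^\alpha$ of them, and they are renewed about $n$ times during the window.

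The main difficulty is to compute exactly how much information is lost with the labels. Related losses are studied in multi-object tracking (Houssineau, Jasra and Singh, 2018) and for broken samples (Gong, Wu and Xu, 2026). Our approach uses local changes of the hidden coagulations that leave the data unchanged, in the spirit of the moves of Diaconis and Sturmfels (1998). Each change produces a statistic whose conditional mean given the data is exactly zero. We prove that, in the limit, the orthogonal complement of these statistics is spanned by observable residuals of Good–Turing type, and we diagonalize their covariance.

**Paper outline.** Section 2 defines the residuals and the information matrix. Section 3 states the results on rates and on the likelihood. Section 4 gives the closed-form estimator. All proofs are in the Supplement.

**Summary of notation.**

- **Parameters:** $\vartheta=(\alpha,\theta)$, $\Theta_0=\{0<\alpha<1,\ \theta>-\alpha\}$ and $\Theta=(0,1)\times(0,\infty)$.
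- **Partitions:** $K(\pi)$ is the number of blocks of $\pi$, and $A_a(\pi)$ is the number of blocks of size $a$. The rising factorial is $(x)_k$.
- **Measures:** $\rho(dx)=\alpha x^{-1-\alpha}dx/\Gamma(1-\alpha)$ on $(0,\infty)$, and $\rho(f)=\int f\,d\rho$. Thus $\rho(1-e^{-ux})=u^\alpha$. The Sibuya law is $p(a)=\alpha(1-\alpha)_{a-1}/a!$, $a\ge1$.
- **Norms:** $\|\cdot\|_q$ is the $L^q$ norm under the model.

## 2 Rarefaction and the information matrix

### 2.1 Model and sampling design

The signal $X$ is the stationary, reversible diffusion on the ordered infinite simplex with marginal law $\mathrm{PD}_{\alpha,\theta}$ and generator

$$
\mathcal A=\frac12\sum_{i,j}x_i(\mathbf 1_{i=j}-x_j)\partial_i\partial_j-\frac12\sum_i(\theta x_i+\alpha)\partial_i .
$$

The generator acts on polynomials in the power sums $\sum_i x_i^r$, $r\ge2$.

Fix $T>0$, and put $\Delta=T/N$ and $t_k=k\Delta$. Given $X$, the observations $\Pi^0,\dots,\Pi^N$ are independent, and $\Pi^k$ is the integer partition formed by $n$ independent draws from $X(t_k)$. Let $\mathcal L_n(\vartheta)$ be their log-likelihood. Set

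$$
m=2/\Delta,\qquad c=n/m,\qquad \delta_n=(Nm^\alpha)^{-1/2},\qquad \Xi_n=\delta_n\,\mathrm{diag}(1,m^\alpha).
$$

Except in Theorem 1(ii), the design is *balanced*: $n\to\infty$ and $c$ converges to a limit in $(0,\infty)$. The diagonal entries of $\Xi_n$ then have orders $n^{-(1+\alpha)/2}$ and $n^{-(1-\alpha)/2}$.

### 2.2 Good–Turing residuals

The *rarefaction curve* $K_r(\pi)$ is the expected number of blocks in a uniform subsample of $r$ individuals from $\pi$:

$$
K_r(\pi)=\sum_i\Big\{1-\tbinom{n-\pi_i}{r}\big/\tbinom nr\Big\}.
$$

Its population version is $K_r(x)=\sum_i\{1-(1-x_i)^r\}$. The *$\alpha$-diversity* is $S(t)=\lim_r r^{-\alpha}K_r(X(t))$. For each $t$ it exists and is positive almost surely (Pitman, 2006, Chapter 3).

The increment $K_r-K_{r-1}$ is the estimate of Good (1953) for the probability that the $r$th individual has a new type. The model predicts the value $(\theta+\alpha K_{r-1})/(\theta+r-1)$. For $r\ge2$ we define the residual

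$$
D_r(\,\cdot\,;\vartheta)=(\theta+r-1)(K_r-K_{r-1})-\theta-\alpha K_{r-1}. \tag{1}
$$

It is affine in $\vartheta$ and has mean zero at the true parameter. For one sample, the equation $D_n=0$ gives, to first order, the estimator $A_1/K$ of $\alpha$ studied by Bercu and Favaro (2026).

### 2.3 The information matrix

For $y>0$ let

$$
\sigma(y)=e^{y/c}+\frac{2}{e^y-1},\qquad 
\beta(y)=\frac1\alpha\begin{pmatrix}\Gamma(1-\alpha)y^\alpha\\ 1\end{pmatrix},\qquad 
J=\int_0^\infty\frac{\beta(y)\beta(y)^\top}{\sigma(y)}\,\rho(dy).
$$

With $J$ evaluated at the limiting value of $c$, define

$$
I=\frac1T\int_0^T\begin{pmatrix}J_{11}S(t)&J_{12}\\ J_{12}&J_{22}/S(t)\end{pmatrix}dt. \tag{2}
$$

For $\theta>0$ this matrix is finite, since $\mathbb E\,S(0)^{-1}<\infty$. It is positive definite by the Cauchy–Schwarz inequality.

Note that $\sigma(y)=\coth(y/2)+(e^{y/c}-1)$. This is the long-run variance of a unit-variance Ornstein–Uhlenbeck process with rate $y$, observed at integer times with noise of variance $e^{y/c}-1$. The information thus has the same form as for a continuum of scalar Kalman models.

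## 3 Estimating the parameters of Poisson–Dirichlet HMMs

### 3.1 Rates and sampling design

Let $\tilde\vartheta_n=(\tilde\alpha_n,\tilde\theta_n)$ solve the two linear equations

$$
\sum_{k=1}^N D_n(\Pi^k;\vartheta)=0,\qquad \sum_{k=1}^N D_{\lfloor n/2\rfloor}(\Pi^k;\vartheta)=0. \tag{3}
$$

Here and below, an estimator takes an arbitrary value when its definition fails. This happens with probability tending to zero.

**Theorem 1 (Rates).**

1. *Let $\vartheta\in\Theta_0$ and let the design be balanced. Then $\Xi_n^{-1}(\tilde\vartheta_n-\vartheta)=O_P(1)$. In particular, for every $T>0$, the laws of $(X(t))_{0\le t\le T}$ at distinct points of $\Theta_0$ are mutually singular.*
2. *Let $\mathcal K\subset\Theta$ be a compact rectangle. Take any deterministic sampling times in $[0,T]$ and any deterministic sample sizes, with total $n_{\rm tot}$. For $(\alpha,\theta),(\alpha,\theta')\in\mathcal K$, the laws of the data satisfy*
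$$
\|P_{\alpha,\theta}-P_{\alpha,\theta'}\|_{\rm TV}\le C(\mathcal K,T)\,|\theta-\theta'|\,n_{\rm tot}^{(1-\alpha)/4}.
$$

We refer to these statements as (i) and (ii). By (ii), no such design estimates $\theta$ uniformly with error $o_P(n_{\rm tot}^{-(1-\alpha)/4})$, even when $\alpha$ is known. A balanced design has $n_{\rm tot}\asymp n^2$, so it attains this rate.

### 3.2 The limit of the likelihood

Write $V_n=\Xi_n\nabla\mathcal L_n(\vartheta)$.

**Theorem 2 (Local asymptotic mixed normality).** *Let $\vartheta\in\Theta$ and let the design be balanced. Under $\vartheta$, uniformly for $h$ in bounded subsets of $\mathbb R^2$,*

$$
\mathcal L_n(\vartheta+\Xi_nh)-\mathcal L_n(\vartheta)=h^\top V_n-\tfrac12h^\top Ih+o_P(1).
$$

*Moreover $(V_n,I)\Rightarrow(I^{1/2}Z,I)$, where $Z$ is standard normal in $\mathbb R^2$ and independent of $I$.*

By the convolution and minimax theorems for mixed normal experiments (Jeganathan, 1982; Le Cam and Yang, 2000), the law of $I^{-1/2}Z$ is the efficiency bound for errors normalized by $\Xi_n^{-1}$.

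**Remark 1.** As $c\to\infty$, we have $c^{-\alpha}J_{11}\to\pi/(\alpha\sin\pi\alpha)$. This is the Fisher information of the Sibuya law, which governs the static theory. In the same limit,

$$
\alpha^2J_{22}\to\rho\big(\tanh(y/2)\big)=2(1-2^{1+\alpha})\zeta(-\alpha),
$$

where $\zeta$ is the Riemann zeta function. So enlarging the samples at a fixed sampling frequency increases $J_{11}$ without bound, while $J_{22}$ saturates.

### 3.3 Maximum likelihood and Bayesian inference

**Theorem 3 (Efficiency).** *Let the design be balanced, and let $\vartheta$ be an interior point of a compact set $\mathcal K\subset\Theta$.*

1. *Any maximizer $\hat\vartheta_n^{\rm ML}$ of $\mathcal L_n$ over $\mathcal K$ satisfies*
$$
\Xi_n^{-1}(\hat\vartheta_n^{\rm ML}-\vartheta)=I^{-1}V_n+o_P(1)\ \Rightarrow\ I^{-1/2}Z .
$$
2. *Take a prior on $\mathcal K$ with a bounded density that is continuous and positive at $\vartheta$. The total variation distance between the posterior law of the local parameter $h$ and $\mathcal N(I^{-1}V_n,I^{-1})$ tends to zero in probability.*

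## 4 An efficient estimator in closed form

We combine the residuals with optimal weights, as in the generalized method of moments (Hansen, 1982). For $1\le i\le d$ put $z_i=i/c$, and let

$$
D^k(\vartheta)=\big(D_{\lfloor n/i\rfloor}(\Pi^k;\vartheta)\big)_{i\le d}.
$$

Let $B_d$ be the $d\times2$ matrix with rows $(z_i^{-\alpha},1)$. Let $\Sigma_d$ be the positive definite matrix with entries

$$
\alpha(1-\alpha)(z_iz_j)^{1-\alpha}\Big\{(z_i+z_j-1/c)^{\alpha-2}+2\sum_{s\ge1}(z_i+z_j+s)^{\alpha-2}\Big\}. \tag{4}
$$

For $d\ge3$, divide $\{1,\dots,N\}$ into $d$ consecutive groups whose lengths differ by at most one. Let $k^-$ be the index just before the group containing $k$. Define

$$
\hat S_k=\max\Big\{\frac{K(\Pi^{k^-})}{n^\alpha},\frac1{\log d}\Big\},\qquad
\Psi_d(\vartheta')=\sum_{k=1}^N\mathrm{diag}(1,1/\hat S_k)\,B_d^\top\Sigma_d^{-1}D^k(\vartheta').
$$

The *coefficients* $B_d,\Sigma_d,\hat S_k$ are held fixed as $\vartheta'$ varies. Hence $\Psi_d$ is affine, and there is a matrix $\hat I_d$ such that

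$$
\delta_n\Psi_d(\vartheta+\Xi_nh)=\delta_n\Psi_d(\vartheta)-\hat I_dh. \tag{5}
$$

The next result is the central step in the proofs of Theorems 2–4.

**Proposition 1 (Linearization of the score).** *For a balanced design there is a deterministic sequence $d_n\to\infty$, not depending on $\vartheta$, such that, locally uniformly on $\Theta$,*

$$
\mathbb E_\vartheta\sup_{\alpha'}\Big\{|V_n-\delta_n\Psi_{d_n}(\vartheta)|+|\hat I_{d_n}-I|\Big\}\to0 .
$$

*Here the coefficients are computed with $\alpha'$ in place of $\alpha$, and the supremum is over $|\alpha'-\alpha|\le(\log n)^{-2}$.*

**Theorem 4 (Efficiency without filtering).** *Let $\vartheta\in\Theta$, let the design be balanced, and let $d_n$ be as in Proposition 1. Compute the coefficients with $\tilde\alpha_n$, and let $\hat\vartheta_n$ solve the $2\times2$ linear system $\Psi_{d_n}(\hat\vartheta_n)=0$. Then*

$$
\Xi_n^{-1}(\hat\vartheta_n-\vartheta)=I^{-1}V_n+o_P(1)\ \Rightarrow\ I^{-1/2}Z .
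$$

Apart from evaluating (4), the estimator takes $O(dnN+d^3)$ arithmetic operations. The matrix $\hat I_{d_n}$ is consistent for $I$, which provides asymptotic confidence regions.

## 5 Concluding remarks

For $0<\alpha<1$, time dependence removes the obstruction to estimating $\theta$. In balanced designs with $\theta>0$, rarefaction curves carry all the first-order information about the parameters, and the sum over coagulations adds none.

We note three limits of these results. First, the efficiency theory requires $\theta>0$, because it uses the integrability of $1/S$. For $-\alpha<\theta\le0$ we prove only Theorem 1(i). Second, we do not find exact constants when $n/N$ tends to $0$ or $\infty$. Third, the sequence $d_n$ comes from a diagonal argument, which gives no explicit growth rate.

---

# Supplementary Material

Constants $C$ may depend on $T$, on moment orders and on fixed integers. They are uniform when $\vartheta$ and $c$ range over compact sets. Unless $\vartheta$ is said to be fixed, limits are taken along an arbitrary sequence on which $\vartheta$ converges within the parameter set. They are therefore locally uniform. Objects depending on $(\alpha,c)$ are formed with the current values. Section A holds on $\Theta_0$, and Section B on $\Theta$.

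## A Two-parameter Poisson–Dirichlet diffusions

### A.1 Known representations

We use the following three results.

**(R1) The posterior** (Pitman, 1996; Pitman and Yor, 1997, Proposition 21). Let $\lambda$ be a sample partition with $\ell$ blocks. Take independent masses $\mathrm{Gamma}(\lambda_i-\alpha)$, one for each block. Independently take $\Gamma_*\sim\mathrm{Gamma}(\ell+\theta/\alpha)$, and add the points of a Poisson process with intensity $\Gamma_*e^{-x}\rho(dx)$. The normalized masses have the posterior law $\mathrm{PD}^\lambda_{\alpha,\theta}$. They are independent of the total mass, which is $\mathrm{Gamma}(|\lambda|+\theta)$. Further draws continue the Chinese restaurant process (CRP) from $\lambda$.

**(R2) The transition law** (Griffiths, Ruggiero, Spanò and Zhou, 2024). Consider the death process with rates $\mu_l=l(l+\theta-1)/2$ for $l\ge2$, absorbed at $1$. Let $L$ be its state at time $\Delta$ when it starts from infinity. To generate $X(t_{k+1})$ from $X(t_k)$, draw an independent copy $L_{k+1}$ of $L$. Then draw a partition $\lambda_{k+1}$ of that size from $X(t_k)$, and finally draw $X(t_{k+1})\sim\mathrm{PD}_{\alpha,\theta}^{\lambda_{k+1}}$.

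**(R3) The filter** (Dalla Pria et al., 2025, Proposition 3 and Section 4.3). Their likelihood recursion is the forward algorithm of the following chain, which therefore generates the law of the data. At each sampling time, the sampled individuals join a CRP and their own partition is recorded. Between sampling times, a uniformly chosen customer leaves at rate $\mu_l$ when $l\ge2$ customers are present.

In (R2), the partitions $\lambda_k,\Pi^k,\lambda_{k+1}$ can be realized as three independent samples from $X(t_k)$, given their sizes. Let $M_k(a,j,b)$ be the number of types seen $a$, $j$ and $b$ times in these samples, for $(a,j,b)\ne0$. We call $M_k$ the *coagulation table*. Given $\lambda_k$, the pair $(X(t_k),M_k)$ is independent of the past.

Extend this stationary chain to $k\in\mathbb Z$. Put $\mathcal F_k=\sigma(M_i:i\le k)$, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $\ell_k=K(\lambda_k)$. Note that $\lambda_k$ is $\mathcal F_{k-1}$-measurable.

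### A.2 Moment bounds

The first lemma uses the martingale method of Pitman (2006) and Bercu and Favaro (2024).

**Lemma 1.** *Let $\pi_l$ be the CRP with $l$ customers, and let $S$ be its diversity. For $s>-1-\theta/\alpha$,*

$$
\mathbb EK(\pi_l)^s\le Cl^{\alpha s},\qquad \mathbb ES^s\le C .
$$

*For $q\ge2$ and fixed $a$,*

$$
\|K(\pi_l)-l^\alpha S\|_q+\|A_a(\pi_l)-p(a)K(\pi_l)\|_q\le Cl^{\alpha/2}.
$$

*Proof.* The likelihood ratio of $(\alpha,\theta+s\alpha)$ to $(\alpha,\theta)$ is

$$
\frac{(\theta/\alpha+s+1)_{K-1}}{(\theta/\alpha+1)_{K-1}}\cdot\frac{(\theta+1)_{l-1}}{(\theta+s\alpha+1)_{l-1}}\asymp K^sl^{-\alpha s}.
$$

It has mean one. This and Fatou's lemma give the first two bounds.

Let

$$
e_l=(1+\theta/\alpha)\prod_{i=1}^{l-1}\frac{\theta+\alpha+i}{\theta+i}=\text{const}\cdot l^\alpha\,(1+O(1/l)).
$$

Then $(K(\pi_l)+\theta/\alpha)/e_l$ is a martingale. Its increments are $O(l^{-\alpha})$, with conditional variances at most $CK(\pi_l)l^{-1-2\alpha}$. By the Burkholder–Rosenthal inequality it lies within $Cl^{-\alpha/2}$ of its limit in $L^q$. This bounds $K(\pi_l)-l^\alpha S$.

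Put $Y_a=A_a-p(a)K$ and $Y_0=0$. Since $ap(a)=(a-1-\alpha)p(a-1)$ for $a\ge2$, the increment of $Y_a$ at step $l$ has conditional mean

$$
\frac{(a-1-\alpha)Y_{a-1}-(a-\alpha)Y_a+O(1)}{\theta+l}.
$$

The increment is bounded, with conditional variance at most $CK/l$. For $l\ge a$ the factor $1-(a-\alpha)/(\theta+l)$ lies in $(0,1)$. Unrolling the recursion gives

$$
\|Y_a(\pi_l)\|_q\le Cl^{\alpha/2}+C\sum_{i<l}\frac{1+\|Y_{a-1}(\pi_i)\|_q}{i}.
$$

Induction on $a$ finishes the proof. ∎

The quantity $r(K_r-K_{r-1})$ is the expected number of singletons in a subsample of size $r$, and $0\le K_r-K_{r-1}\le1$. Hence $D_r$ is, up to $O(1)$, the conditional mean of $A_1-\alpha K$ for that subsample. Jensen's inequality gives

$$
\|D_r\|_q+\|K_r-r^\alpha S(t_k)\|_q\le Cr^{\alpha/2}, \tag{A.1}
$$

whether $D_r$ and $K_r$ are evaluated at $\Pi^k$ or at $X(t_k)$.

Let $\mathcal T_t$ be the semigroup of $X$. Path continuity of $S$ was studied by Forman, Pal, Rizzolo and Winkel (2021). We need only the crude but uniform bound in part (b) below. Part (c) is a moment version of a result of Griffiths (1984).

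**Lemma 2.** *For $q\ge2$ and $t>0$:*

- *(a)* $\|\mathcal T_tD_r\|_q\le Cr^{\alpha-1}t^{\alpha/2-1}$;
- *(b)* $\|S(t)-S(0)\|_2\le Ct^{\alpha/4}$;
- *(c)* $\|L-m\|_q\le Cm^{1/2}$ *and* $\|m/L\|_q\le C$.

*Proof.* (a) Write $K_r(x)=r+\sum_i\{1-(1-x_i)^r-rx_i\}$. Applying $\mathcal A$ gives $\mathcal AK_r=-rD_r/2$. For $\kappa_r=(K_r+\theta/\alpha)/e_r$ this reads

$$
\mathcal A\kappa_r=\mu_r(\kappa_{r-1}-\kappa_r),\qquad\kappa_1=1.
$$

Let $Z_t$ be the death process started from $r$. It follows that $\mathcal T_t\mathcal A\kappa_r=\mathbb E[\mathcal A\kappa_{Z_t}]$. By (A.1), $\|\mathcal A\kappa_l\|_q\le C(l-1)^{1-\alpha/2}$.

Since $\mu_l\ge(l-1)^2/C$, the function $y(t)=\mathbb E(Z_t-1)$ satisfies $y'\le-y^2/C$. So $y(t)\le C/t$. Jensen's inequality and $D_r=-2e_r\mathcal A\kappa_r/r$ give (a).

(b) We have

$$
\|K_r(X(t))-K_r(X(0))\|_2^2\le2t\|K_r\|_2\|\mathcal AK_r\|_2\le Ctr^{1+2\alpha}.
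$$

By (A.1), $\|S(t)-S(0)\|_2\le C\{r^{-\alpha/2}+(tr)^{1/2}\}$. For $t\le1$ take $r\asymp t^{-1/2}$. The case $t>1$ is trivial.

(c) The hitting time of $l$ from infinity is a sum of independent exponential variables with rates $\mu_i$, $i>l$. Its mean is $2/l+O(l^{-2})$, and its centred $L^q$ norm is $O(l^{-3/2})$. Apply Markov's inequality at integers $l\ge m/2$ near $m\pm u\sqrt m$. Since $L\ge1$, this gives $P(|L-m|>u\sqrt m)\le Cu^{-q}$ for all $u\ge1$ and every $q$. Both bounds follow. ∎

Lemmas 1 and 2(c) imply

$$
\|\ell_k-m^\alpha S(t_k)\|_q+\|\ell_{k+1}-m^\alpha S(t_k)\|_q+\|A_a(\lambda_k)-p(a)\ell_k\|_q\le Cm^{\alpha/2}. \tag{A.2}
$$

They also imply $\mathbb E(m^\alpha/\ell_k)^s\le C$ for $s<1+\theta/\alpha$.

The next proof uses a dyadic martingale decomposition, as in Peligrad and Utev (2005).

**Lemma 3.** *Fix $i$ and let $r=\lfloor n/i\rfloor$. For every interval $\mathcal I\subset\{1,\dots,N\}$, every $q\ge2$ and every integer $R\ge1$,*

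$$
\delta_n\Big\|\sum_{k\in\mathcal I}D_r(\Pi^k)\Big\|_q\le C,\qquad 
\delta_n\Big\|\sum_{k\in\mathcal I}\mathbb E_{k-R}D_r(\Pi^k)\Big\|_q\le CR^{(\alpha-1)/2},
$$

*with $C$ independent of $R$.*

*Proof.* By (A.1) and Lemma 2(a) with $t=(s-1)\Delta$,

$$
\|\mathbb E_{k-s}D_r(\Pi^k)\|_q\le Cm^{\alpha/2}s^{\alpha/2-1},\qquad s\ge1.
$$

The sum $\sum_k(\mathbb E_{k-s}-\mathbb E_{k-2s})D_r(\Pi^k)$ splits into $s$ martingales according to $k$ modulo $s$. Burkholder's inequality bounds its norm by

$$
C(Ns)^{1/2}m^{\alpha/2}s^{\alpha/2-1}=C\delta_n^{-1}s^{(\alpha-1)/2}.
$$

Summing over $s=R,2R,4R,\dots$ gives the second bound. For the first, take $R=1$ and add the martingale $\sum_k(1-\mathbb E_{k-1})D_r(\Pi^k)$. ∎

## B Coagulation tables

### B.1 Innovations

Under $\mathbb E_x$, let $a,j,b$ be independent Poisson variables with means $x,cx,x$. Mixing over $\rho(dx)$ defines a measure on the nonzero cells $e=(a,j,b)$:

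$$
\nu(e)=\frac{\alpha(1-\alpha)_{|e|-1}\,c^j(2+c)^{\alpha-|e|}}{a!\,j!\,b!},\qquad|e|=a+j+b.
$$

Its total mass is $|\nu|=(2+c)^\alpha$, and its first marginal on $a\ge1$ is $p$. Let $\nu_0$ be its restriction to $a=0$. Functions on cells are set to zero at the origin. Define

$$
Qg(a,j,b)=\mathbf 1_{a\ge1}\{\nu(g\mid a)+\nu_0(g)\}.
$$

This is a bounded projection on $L^2(\nu)$. Its kernel $\mathcal H$ consists of the functions $G$ such that $\nu(G)=0$ and $\nu(G\mid a)$ is constant over $a\ge1$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu)$. For $G\in\mathcal H$, and for $f=f(a)$ with $f(0)=0$,

$$
\langle f,G\rangle=-\nu(f)\nu_0(G),\qquad\langle g-Qg,G\rangle=\nu(gG)+\nu(g)\nu_0(G). \tag{B.1}
$$

Also,

$$
\|g-Qg\|_{L^2(\nu)}^2=\sum_{a\ge1}p(a)\mathrm{Var}_\nu(g\mid a)+\nu_0(g^2)+\nu_0(g)^2. \tag{B.2}
$$

A function $g$, possibly depending on $n$, is *regular* if it converges pointwise and if raising any coordinate from $i$ to $i+1$ changes it by at most $C/(1+i)$.

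For regular $g$, the difference $|g(a,j,b)-g(a,a,a)|$ is bounded by a constant times

$$
\Big|\log\frac{1+j}{1+a}\Big|+\Big|\log\frac{1+b}{1+a}\Big|.
$$

Given $a\ge1$, the counts $j$ and $b$ are Poisson mixtures over $x\sim\mathrm{Gamma}(a-\alpha)$. Both ratios and their reciprocals therefore have bounded means. So every conditional central moment of $g$ is bounded uniformly in $a$. The measure $\nu_0$ has exponential tails. Hence (B.2) converges, and we call its limit $\|g\|_*^2$.

Put $M_k(g)=\sum_eM_k(e)g(e)$ and $W_k(g)=M_k(g)-\mathbb E_{k-1}M_k(g)$.

**Lemma 4.** *For regular $g$ and $q\ge2$,*

$$
\|\mathbb E_{k-1}M_k(g)-M_k(Qg)\|_q=o(m^{\alpha/2}),\qquad\|W_k(g)\|_q=O(m^{\alpha/2}),
$$

$$
\big\|\mathbb E_{k-1}W_k(g)^2-\ell_k\|g\|_*^2\big\|_1=o(m^\alpha).
$$

*Proof.* Use (R1) with $\lambda=\lambda_k$, and call the total mass $\Gamma_{\rm tot}$. Take two independent sequences of draws from the normalized masses. The table $M_k$ uses their first $n$ and $L_{k+1}$ terms. Let $\tilde M$ instead use Poisson numbers of terms, with means $c\Gamma_{\rm tot}$ and $\Gamma_{\rm tot}$.

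Given $\lambda_k$, an old block of size $a$ contributes to $\tilde M$ an independent cell with law $\nu(\cdot\mid a)$. The new blocks form a Poisson process with intensity $\Gamma_*\nu_0$. Thus $\tilde M(g)$ has conditional mean $M_k(Qg)+(\theta/\alpha)\nu_0(g)$ and conditional variance

$$
\sum_aA_a(\lambda_k)\mathrm{Var}_\nu(g\mid a)+(\ell_k+\theta/\alpha)\{\nu_0(g^2)+\nu_0(g)^2\}.
$$

Split $\Gamma_*$ into $\ell_k$ exponential variables and a $\mathrm{Gamma}(\theta/\alpha)$ variable. Rosenthal's inequality then bounds the conditional centred $L^q$ norm by $C\ell_k^{1/2}$. Moreover,

$$
\mathbb E\sum_a|A_a-p(a)\ell_k|=2\,\mathbb E\sum_a(p(a)\ell_k-A_a)_+=o(m^\alpha),
$$

by (A.2) and dominated convergence. So the three claims hold for $\tilde M$.

It remains to show that $\|M_k(g)-\tilde M(g)\|_q=o(m^{\alpha/2})$. Given $L_k$, the four sample sizes are independent of $\lambda_k$, of the normalized masses and of the draws. By Lemma 2(c), corresponding sizes differ by $O(\sqrt m)$ in every $L^q$. For a small fixed $\varepsilon$, all four exceed $n_0=\lfloor\varepsilon m\rfloor$ outside an event whose probability decays faster than any power of $m$. This event is negligible, because each draw changes the statistic by at most $C$.

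In one of the sequences, let $j_i$ count type $i$ among the first $n_0$ draws. A later draw of type $i$ changes the statistic by at most $C/(1+j_i)$. Given the masses $x_i$ and the first $n_0$ draws, these bounds are independent and bounded, with mean $C\bar\mu$, where

$$
\bar\mu=\sum_i\frac{x_i}{1+j_i}.
$$

Now apply (R1) to these $n_0$ draws alone. A type seen $j$ times has conditional $L^q$ mass at most $Cj/n_0$. The unseen types have total conditional $L^q$ mass at most $CK/n_0$. Hence $\|\bar\mu\|_q\le Cm^{\alpha-1}$.

A sum of $R$ independent $[0,1]$-valued variables with mean $\bar\mu$ has $L^q$ norm at most $C(1+R\bar\mu)$. By Hölder's inequality, the total error is $O(1+m^{\alpha-1/2})=o(m^{\alpha/2})$. ∎

### B.2 The score of the complete data

The complete data are $(\lambda_0,M_0,\dots,M_N)$. Let $\mathcal O=\sigma(\Pi^0,\dots,\Pi^N)$.

Suppose that $\lambda$ has size $l$ and $\ell$ blocks. Suppose that the table $M$ has $K$ blocks in all and a third sample of size $l'$. Counting CRP seatings gives

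$$
P(M\mid\lambda)=P(L=l')\,\frac{n!\,l'!}{(\theta+l)_{n+l'}}\prod_{i=\ell}^{K-1}(\theta+i\alpha)\prod_{a\ge1}A_a(\lambda)!\prod_e\frac{\omega_e^{M(e)}}{M(e)!}. \tag{B.3}
$$

Here $\omega_e=(a-\alpha)_{j+b}/(j!\,b!)$ if $a\ge1$, and $\omega_e=(1-\alpha)_{j+b-1}/(j!\,b!)$ if $a=0$.

Let $(U_k^\alpha,U_k^\theta)=\nabla\log P(M_k\mid\lambda_k)$. These are martingale differences. On nonzero cells define the regular functions

$$
g_\alpha(e)=\frac1\alpha-\sum_{i=1}^{|e|-1}\frac1{i-\alpha},\qquad g_\theta(e)=\frac1{\alpha|\nu|}.
$$

Fix $q_0>2$ such that $q_0/2<1+\theta/\alpha$ on the compact parameter set under consideration.

**Lemma 5.** *We have $\|U_k^\alpha-W_k(g_\alpha)\|_{q_0}=O(\log m)$ and $\|U_k^\theta\|_{q_0}=O(m^{-\alpha/2})$. Moreover,*

$$
U_k^\theta=W_k(g_\theta)/\ell_k+o_P(m^{-\alpha/2}).
$$

*The observed score satisfies $\|V_n\|_{q_0}\le C$ and*

$$
V_n=\delta_n\,\mathbb E\Big[\sum_{k=1}^N(U_k^\alpha,\ m^\alpha U_k^\theta)^\top\,\Big|\,\mathcal O\Big]+o_{L^2}(1). \tag{B.4}
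$$

*Proof.* By (B.3), $U_k^\alpha$ equals $M_k(g_\alpha)$, plus a function of $\lambda_k$, plus $O(\log(1+K))$. Centring gives the first claim.

Next we bound the score of $L$. Let $H_i$ be the holding times of the death process, and put

$$
Y_l=\sum_{i\ge l\vee2}\frac{1-\mu_iH_i}{i+\theta-1}.
$$

The laws of $(H_i)$ form an exponential family in $\theta$, with score $Y_2$. The event $\{L=l\}$ depends only on the $H_i$ with $i\ge l$. So the score of $L$ is $\mathbb E[Y_L\mid L]$. Apply Doob's inequality to the reverse martingale $(Y_l)$, and split according to whether $L\ge m/2$. With Lemma 2(c), this bounds the score of $L$ by $O(m^{-1/2})$ in every $L^q$.

The remaining part of $U_k^\theta$ is

$$
\sum_{i=\ell}^{K-1}\frac1{\theta+i\alpha}-\sum_{i=l}^{l+n+l'-1}\frac1{\theta+i}
=\frac1\alpha\log\frac{K}{|\nu|\ell}+O_P(m^{-\alpha}+m^{-1/2}).
$$

Lemma 4 gives $K=|\nu|\ell+W_k(1)+o_P(m^{\alpha/2})$, and the expansion follows.

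This part is also a martingale over the arriving customers. A customer who finds $i$ customers at $K'$ tables contributes

$$
\frac{\mathbf 1_{\rm new\ table}}{\theta+\alpha K'}-\frac1{\theta+i},\qquad\text{with conditional variance at most }\frac1{(\theta+i)(\theta+\alpha K')}. \tag{B.5}
$$

Given $\lambda_k$ and $l'$, its $L^{q_0}$ norm is therefore at most $C\ell^{-1/2}\{1+(n+l')/l\}^{1/2}$. Hölder's inequality and the negative moments of $\ell_k$ give the bound on $U_k^\theta$.

For $\lambda_0$, the $\theta$-score is $O(\log m)$ in every $L^q$. The $\alpha$-score is a CRP martingale with bounded increments and conditional variances at most $CK(\pi_i)/i$, so it is $O(m^{\alpha/2})$. After multiplication by $\Xi_n$ both vanish, as does the term $k=0$.

The complete scores are locally bounded in $L^2$. By the Cauchy–Schwarz inequality and Dini's theorem, the series expressing the observed likelihood can be differentiated term by term. So the observed score is the conditional mean of the complete score given $\mathcal O$, which proves (B.4). The inequalities of Burkholder and Jensen give $\|V_n\|_{q_0}\le C$. ∎

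### B.3 Moves that preserve the data

Let $\mathbf 1_e$ be the table with a single block in cell $e$, and let $\mathbf 1_0=0$. A *move* is a pair $(v,v')$ of one of two kinds:

$$
v=\mathbf 1_{(a,j,b)}-\mathbf 1_{(a,0,0)}-\mathbf 1_{(0,j,0)}-\mathbf 1_{(0,0,b)},\qquad v'=0; \tag{B.6}
$$

$$
v=\mathbf 1_{(0,0,b)}-b\,\mathbf 1_{(0,0,1)},\qquad v'=\mathbf 1_{(b,0,0)}-b\,\mathbf 1_{(1,0,0)}. \tag{B.7}
$$

It acts by adding $(v,v')$ to $(M_k,M_{k+1})$. The first kind coagulates blocks from the three samples. The second merges $b$ hidden singletons of $\lambda_{k+1}$. Both kinds preserve the data, all sample sizes, $\lambda_k$ and $\lambda_{k+2}$.

For either component $v$ of a move, let $w(a)=\sum_{j,b}v(a,j,b)$ for $a\ge1$. Let $v(1)$ and $w(1)$ be the signed totals. Define the regular function

$$
G_v(e)=\frac{v(e)}{\nu(e)}-\frac{v(1)}{|\nu|}-\mathbf 1_{a\ge1}\Big\{\frac{w(a)}{p(a)}-w(1)\Big\}.
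$$

It satisfies $\nu(G_v)=0$ and has constant conditional mean over $a\ge1$, so $G_v\in\mathcal H$. By (B.1),

$$
\langle G_v,G\rangle=\sum_ev(e)G(e),\qquad G\in\mathcal H. \tag{B.8}
$$

**Lemma 6.** *For each move, uniformly over intervals $\mathcal I\subset\{1,\dots,N\}$,*

$$
\delta_n\Big\|\mathbb E\Big[\sum_{k\in\mathcal I}W_k(G_v+G_{v'})\,\Big|\,\mathcal O\Big]\Big\|_2\to0 .
$$

*Proof.* For $k<N$, let $\tau_k$ apply the move at time $k$ to a complete configuration $\omega$. Put

$$
\xi_k(\omega)=\frac{P(\tau_k\omega)}{P(\omega)}-\mathbf 1\{P(\tau_k^{-1}\omega)>0\}.
$$

A change of summation variable gives $\mathbb E[\xi_kf]=0$ for every bounded $\tau_k$-invariant $f$. It follows that

$$
\xi_k^*=\ell_k\,\mathbf 1\{\ell_k\ge m^{7\alpha/8}\}\,\xi_k
$$

has conditional mean zero given $\mathcal O$, and also given $\mathcal F_{k-1}$.

Consider the finitely many counts that the move changes in the two tables. By Lemma 4 and (A.2), each of the differences

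$$
M(e)-\ell\nu(e),\qquad K-\ell|\nu|,\qquad A_a-\ell p(a),\qquad\ell_{k+1}-\ell_k
$$

is $O(m^{\alpha/2})$ in every $L^q$. So they are all at most $m^{9\alpha/16}$ in absolute value, outside an event whose probability decays faster than any power of $m$. By (B.3), $\xi_k^*$ is bounded by a polynomial in the numbers of blocks. That event is therefore negligible.

On its complement, suppose that $\ell_k\ge m^{7\alpha/8}$. For large $n$ the move and its inverse are then both feasible. With the convention $p(0)=\alpha$,

$$
\nu(e)=p(a)\,\omega_e\,c^j(2+c)^{\alpha-|e|}.
$$

Since $\sum av(e)=\sum jv(e)=\sum bv(e)=0$, adding $v$ multiplies (B.3) by

$$
\big(1+O(1/\ell)\big)\Big(\frac K{\ell|\nu|}\Big)^{v(1)}\prod_{a\ge1}\Big(\frac{A_a}{\ell p(a)}\Big)^{w(a)}\prod_e\Big(\frac{M(e)}{\ell\nu(e)}\Big)^{-v(e)}.
$$

By Taylor's formula this equals

$$
1-\frac{M(G_v)}\ell+O\Big(\frac1\ell+\frac{m^{9\alpha/8}}{\ell^2}\Big).
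$$

Multiplying the factors of the two tables gives

$$
\xi_k^*=-M_k(G_v)-M_{k+1}(G_{v'})+O(m^{\alpha/4}).
$$

Now $P(\ell_k<m^{7\alpha/8})\to0$ and $QG_v=QG_{v'}=0$. By Lemma 4,

$$
\epsilon_k=\xi_k^*+W_k(G_v)+W_{k+1}(G_{v'})
$$

has $L^2$ norm $o(m^{\alpha/2})$. It is $\mathcal F_{k+1}$-measurable and satisfies $\mathbb E_{k-1}\epsilon_k=0$. Thus terms at distance at least two are orthogonal, and $\|\sum_k\epsilon_k\|_2=o(\delta_n^{-1})$.

Condition this sum on $\mathcal O$. The terms $\xi_k^*$ vanish. Shifting the index of $W_{k+1}$ leaves boundary terms of size $O(m^{\alpha/2})=o(\delta_n^{-1})$. ∎

### B.4 Residuals as sums of innovations

For $\gamma>0$ and $z\ge1/\gamma$, let $H$ be binomial with parameters $j$ and $1/(\gamma z)$. Define

$$
\psi_{\gamma,z}(j)=z^{\alpha-1}\{P(H=1)-\alpha P(H\ge1)\}=-\partial_z\Big[z^\alpha\Big\{1-\Big(1-\frac1{\gamma z}\Big)^j\Big\}\Big].
$$

When $j$ is Poisson with mean $\gamma x$, the expression in square brackets has mean

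$$
F_z(x)=z^\alpha(1-e^{-x/z}).
$$

So $\psi_{\gamma,z}$ has mean $\Phi_z=-\partial_zF_z$. We have

$$
\rho(F_z)=1,\qquad\rho(\Phi_z)=0,\qquad\rho(e^{-x}F_z)=(z+1)^\alpha-z^\alpha .
$$

For $x\sim\mathrm{Gamma}(a-\alpha)$,

$$
\mathbb EF_z(x)+\rho(e^{-x}F_z)=(z+1)^\alpha\Big\{1-\Big(\frac z{z+1}\Big)^a\Big\}.
$$

Differentiating in $z$ gives

$$
Q[\psi_{c,z}(j)]=\psi_{1,z+1}(a),\qquad Q[\psi_{1,z}(b)]=\psi_{1,z+1}(a). \tag{B.9}
$$

Put

$$
g_{i,R}=z_i^{1-\alpha}\Big\{\psi_{c,z_i}(j)+\sum_{s=1}^{R-1}\psi_{1,z_i+s}(b)\Big\}.
$$

**Lemma 7.** *For fixed $i$ and $R$, uniformly over intervals $\mathcal I$,*

$$
\limsup_n\ \delta_n\Big\|\sum_{k\in\mathcal I}\big\{D_{\lfloor n/i\rfloor}(\Pi^k)-W_k(g_{i,R})\big\}\Big\|_2\le C_iR^{(\alpha-1)/2}.
$$

*Proof.* Let $r=\lfloor n/i\rfloor$. Let $H'$ be the hypergeometric number of members that a block of size $j$ has in a subsample of size $r$. Then

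$$
D_r(\Pi^k)=M_k(u_0)+O(1),\qquad u_0(j)=P(H'=1)-\alpha P(H'\ge1),
$$

where we set $u_0(j)=-\alpha$ for $j>n$.

The function $u_0$ converges pointwise to $z_i^{1-\alpha}\psi_{c,z_i}$. It approaches its limit at infinity geometrically, uniformly in $n$. The operator $Q$ preserves this property, because the conditional generating functions given $a$ are geometric in $a$.

Define $u_{s+1}$ to be $Qu_s$, read as a function of $b$. These functions are regular. By (B.9), $u_s\to z_i^{1-\alpha}\psi_{1,z_i+s}$ for $s\ge1$.

Since $M_k(Qu_s)=M_{k-1}(u_{s+1})$, repeated use of Lemma 4 gives

$$
(\mathbb E_{k-s}-\mathbb E_{k-s-1})D_r(\Pi^k)=W_{k-s}(u_s)+o_{L^2}(m^{\alpha/2}).
$$

By the same lemma, $u_s$ can be replaced by the corresponding term of $g_{i,R}$. For each $s$ the errors are martingale differences in $k$, so their sum is $o_{L^2}(\delta_n^{-1})$. Sum over $0\le s<R$ and shift the indices, which creates a bounded number of boundary terms. Lemma 3 bounds the remainder $\sum_k\mathbb E_{k-R}D_r(\Pi^k)$. ∎

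## C The orthogonal complement of the moves

In this section $(\alpha,c)$ is fixed.

### C.1 A diagonalizing isometry

Let $\mathcal D$ be the Hilbert space of absolutely continuous functions $F$ on $[0,\infty)$ with $F(0)=0$ and squared norm $\rho(xF'^2)<\infty$. By the Cauchy–Schwarz inequality, $|F(x)|\le Cx^{(1+\alpha)/2}$. A direct calculation gives

$$
\langle F_z,F_{z'}\rangle_{\mathcal D}=\alpha(z+z')^{\alpha-1}=\rho(ye^{-zy}e^{-z'y}).
$$

By uniqueness of Laplace transforms, the $F_z$ span a dense subspace of $\mathcal D$. Hence $F_z\mapsto e^{-zy}$ extends to an isometry $F\mapsto\hat F$ from $\mathcal D$ to $L^2(y\rho(dy))$. It sends $\Phi_z$ to $ye^{-zy}$.

Call $G$ *additive* if $G=f_1(a)+f_2(j)+f_3(b)$ with $f_l(0)=0$. Put $(\gamma_1,\gamma_2,\gamma_3)=(1,c,1)$.

**Lemma 8.** *Let $G\in L^2(\nu)$ be additive, with $\nu(G)=0$. Then each function $x\mapsto\mathbb E_xf_l$ lies in $\mathcal D$; write $\hat f_l$ for its image under the isometry. Let $G^*$ be additive, and suppose that each component $f_l^*$ is a finite combination of functions $\psi_{\gamma_l,z}$ with $z>1/\gamma_l$. Then*

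$$
\langle G,G^*\rangle=\rho\Big(\sum_{l=1}^3(e^{y/\gamma_l}-1)\hat f_l\hat f_l^*+\sum_{l=1}^3\hat f_l\ \sum_{l=1}^3\hat f_l^*\Big). \tag{C.1}
$$

*If the components of both functions are such finite combinations, the value $z=1/\gamma_l$ is also allowed.*

*Proof.* Independence under $\mathbb E_x$ gives

$$
\langle G,G^*\rangle=\int\Big\{\sum_l\mathrm{Cov}_x(f_l,f_l^*)+\mathbb E_xG\ \mathbb E_xG^*\Big\}\rho(dx). \tag{C.2}
$$

The same identity for $\langle G,G\rangle$ shows that $\int\mathrm{Var}_x(f_l)\,\rho(dx)<\infty$.

Fix a component $f$. Let its Poisson argument be $j$, with mean $\gamma x$, and put $F(x)=\mathbb E_xf$. Then $xF'(x)=\mathrm{Cov}_x(f,j)$, so $xF'^2\le\gamma\mathrm{Var}_x(f)$. Thus $F\in\mathcal D$.

Let $\psi^+=\psi_{\gamma,z}+\alpha z^{\alpha-1}$. Its mean is $\Phi_z^+=z^{\alpha-1}(x/z+\alpha)e^{-x/z}$. We have

$$
(x/z+\alpha)e^{-x/z}x^{-1-\alpha}=-(e^{-x/z}x^{-\alpha})'.
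$$

Integration by parts therefore gives

$$
\rho(F\Phi_z^+)=\langle F,F_z\rangle_{\mathcal D}=\rho(\hat F\,ye^{-zy}). \tag{C.3}
$$

The boundary terms vanish by the growth bound on $F$.

Put $\eta=1-1/(\gamma z)$. From $\mathbb E_x[f\eta^j]=e^{-\gamma x(1-\eta)}F(\eta x)$ and its derivative in $\eta$, we obtain

$$
\mathbb E_x[f\psi^+]=z^{\alpha-1}e^{-x/z}\{(x/z+\alpha)F(\eta x)+(1-\eta)xF'(\eta x)\}.
$$

Integrate by parts again, and use $\eta z=z-1/\gamma$:

$$
\int\mathbb E_x[f\psi^+]\,\rho(dx)=z^{\alpha-1}\rho\big(xF'(\eta x)e^{-x/z}\big)=\langle F,F_{\eta z}\rangle_{\mathcal D}=\rho(\hat F\,e^{y/\gamma}ye^{-zy}).
$$

Subtracting (C.3) identifies the covariance terms in (C.2).

In the last term of (C.2) we may replace $\Phi_z$ by $\Phi_z^+$, because $\int\mathbb E_xG\,\rho(dx)=\nu(G)=0$. Then (C.3) applies, and (C.1) follows. The final assertion follows by dominated convergence as $z\downarrow1/\gamma_l$. ∎

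### C.2 The decomposition

Let $\mathcal M$ be the closed span of the functions $G_v+G_{v'}$ over all moves. Put

$$
G_\alpha=g_\alpha-Qg_\alpha,\qquad G_\theta=g_\theta-Qg_\theta,\qquad J^{(d)}=B_d^\top\Sigma_d^{-1}B_d .
$$

**Proposition 2.** *As $R\to\infty$, the function $g_{i,R}-Qg_{i,R}$ converges in $\mathcal H$ to a limit $G_i$. Moreover:*

- *(a) $\mathcal H=\mathcal M\oplus\overline{\mathrm{span}}\{G_i:i\ge1\}$, and the sum is orthogonal.*
- *(b) The Gram matrix of $G_1,\dots,G_d$ is $\Sigma_d$, and $(\langle G_i,G_\alpha\rangle,\langle G_i,G_\theta\rangle)$ is row $i$ of $B_d$.*
- *(c) The projections of $G_\alpha$ and $G_\theta$ onto $\mathcal M^\perp$ have Gram matrix $J$. Also $J^{(d)}\uparrow J$, locally uniformly in $(\alpha,c)$.*

*Proof.* Let $\varphi_i(y)=z_i^{1-\alpha}ye^{-z_iy}$ and $G_{i,R}=g_{i,R}-Qg_{i,R}$. By (B.9), $G_{i,R}$ is additive, and its components have transforms

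$$
-\varphi_i\sum_{s=1}^{R}e^{-sy},\qquad\varphi_i,\qquad\varphi_i\sum_{s=1}^{R-1}e^{-sy}.
$$

Formula (C.1) and dominated convergence show that $(G_{i,R})_R$ is Cauchy and that

$$
\langle G_i,G_j\rangle=\rho(\sigma\varphi_i\varphi_j). \tag{C.4}
$$

Expanding $2/(e^y-1)$ as a geometric series gives (4). The $\varphi_i$ are linearly independent, so $\Sigma_d$ is positive definite.

(a) Convergence in $L^2(\nu)$ implies pointwise convergence. So $G_i$ is additive, and

$$
G_i(b,0,0)+G_i(0,0,b)=-\lim_Rz_i^{1-\alpha}\psi_{1,z_i+R}(b)=0 .
$$

By (B.8), $G_i$ is orthogonal to $\mathcal M$.

Conversely, let $G\in\mathcal H$ be orthogonal to $\mathcal M$. The moves (B.6) force $G$ to be additive. The moves (B.7) force $f_1(b)+f_3(b)=\kappa b$ for some constant $\kappa$. By (C.2), the integral of $\mathrm{Var}_x(\kappa b)=\kappa^2x$ against $\rho$ is finite. Since $\rho(x)=\infty$, we get $\kappa=0$. Hence $f_1=-f_3$.

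By (B.1), $G$ is orthogonal to $\psi_{1,z}(a)$ for every $z>1$. By (C.1), this says

$$
\rho\big(\{\hat f_2-(e^y-1)\hat f_3\}\,ye^{-zy}\big)=0,\qquad z>1 .
$$

Therefore $\hat f_2=(e^y-1)\hat f_3$.

For $i\ge2$, apply (C.1) with $G^*=G_{i,R}$ and let $R\to\infty$. The integrands are dominated by a multiple of $(|\hat f_3|+e^{y/c}|\hat f_2|)\varphi_i$. This function is $\rho$-integrable by the Cauchy–Schwarz inequality, because $z_i>1/c$. We obtain

$$
\langle G,G_i\rangle=\rho\big((2\hat f_3+e^{y/c}\hat f_2)\varphi_i\big)=\rho(\sigma\hat f_2\varphi_i).
$$

Suppose that all these inner products vanish. Then the finite signed measure $\sigma\hat f_2\varphi_2\,d\rho$ annihilates every polynomial in $e^{-y/c}$, so it is zero. Thus $\hat f_2=\hat f_3=0$. A function whose Poisson means all vanish is zero, so $G=0$. This proves (a).

(b) The Gram matrix was found in (C.4). Write $z=z_i$. By (B.1),

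$$
\langle G_\theta,G_{i,R}\rangle=\frac{\nu_0(G_{i,R})}\alpha=\frac{z^{1-\alpha}}\alpha\sum_{s=0}^{R-1}\rho(e^{-x}\Phi_{z+s})=1-\Big(\frac z{z+R}\Big)^{1-\alpha}\to1 .
$$

Next, $\partial_\alpha\log\nu(e)=g_\alpha(e)+\log(2+c)$. Differentiating $|\nu|=(2+c)^\alpha$ shows that $\nu(g_\alpha)=0$. By (B.1), $\langle G_\alpha,G_{i,R}\rangle$ is then the derivative at $\alpha'=\alpha$ of $\nu_{\alpha'}(G_{i,R})$, with the bounded function $G_{i,R}$ held fixed. Now

$$
\mathbb E_xG_{i,R}=z^{1-\alpha}(\Phi_z-\Phi_{z+R}),\qquad\rho_{\alpha'}(\Phi_z)=(\alpha'-\alpha)z^{\alpha-1-\alpha'}.
$$

So the derivative is $z^{1-\alpha}\{z^{-1}-(z+R)^{-1}\}$, which tends to $z^{-\alpha}$.

(c) By (a) and (C.4), the map $G_i\mapsto\varphi_i$ extends to an isometry from $\mathcal M^\perp$ into $L^2(\sigma\rho)$. It is onto, again by polynomial approximation in $e^{-y/c}$.

Direct integration gives $\rho(\varphi_i\beta)=(z_i^{-\alpha},1)^\top$. By (b), the two projections therefore correspond to the components of $\beta/\sigma$. Their Gram matrix is $J$.

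The projections onto the span of $G_1,\dots,G_d$ have Gram matrix $J^{(d)}$, so $J^{(d)}\uparrow J$. Dini's theorem, applied to $\mathrm{tr}(J-J^{(d)})$, gives local uniformity. ∎

## D Proofs of the main results

*Proof of Theorem 1.* (i) Let $C^k=-\partial D^k/\partial\vartheta$. Its rows are $(K_{r-1},\,1-K_r+K_{r-1})$ with $r=\lfloor n/i\rfloor$. By (A.1) and the bound $K_r-K_{r-1}\le K_r/r$, for fixed $d$,

$$
C^k\,\mathrm{diag}(m^{-\alpha},1)=B_d\,\mathrm{diag}(S(t_k),1)+o_{L^2}(1). \tag{D.1}
$$

Take $d=2$, and let $\bar C$ be the average over $1\le k\le N$ of the left side. Then

$$
\delta_n\sum_kD^k(\vartheta+\Xi_nh)=\delta_n\sum_kD^k(\vartheta)-\bar Ch. \tag{D.2}
$$

By (D.1) and Lemma 2(b), $\bar C$ converges in probability to $B_2\,\mathrm{diag}(T^{-1}\int_0^TS\,dt,\,1)$. This matrix is invertible almost surely. Lemma 3 now gives the rate.

The sampling kernel given $X$ does not depend on $\vartheta$. So consistency yields randomized tests, based on the path, whose two error probabilities tend to zero. The path laws at distinct parameters are therefore at total variation distance one.

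(ii) We bound the Fisher information for $\theta$ in the whole chain of (R3), started from its first customer. Let $u_l$ be the expected number of arrivals that find $l$ customers. Let $\tau_l$ be the expected time spent with $l$ customers. Counting up- and downcrossings gives

$$
\mu_{l+1}\tau_{l+1}\le u_l\le1+\mu_{l+1}\tau_{l+1},\qquad\sum_l\tau_l\le T,\qquad\sum_lu_l\le n_{\rm tot}.
$$

Given the path of the number of customers, the current partition has the Ewens–Pitman law, by sampling consistency. By (B.5) and Lemma 1, the arrivals contribute at most $C\sum_lu_ll^{-1-\alpha}$ to the information. The departures contribute $\sum_{l\ge2}\mu_l\tau_l/(l+\theta-1)^2$, which obeys the same bound.

Split the sum at $l=n_{\rm tot}^{1/2}$. The information is at most

$$
C\big\{1+Tn_{\rm tot}^{(1-\alpha)/2}+n_{\rm tot}\cdot n_{\rm tot}^{-(1+\alpha)/2}\big\}\le Cn_{\rm tot}^{(1-\alpha)/2}.
$$

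The total variation distance is at most the integral over $[\theta,\theta']$ of the square root of the information. Passing from the chain to the data cannot increase this distance. ∎

*Proof of Proposition 1.* Fix $d$, put $\varepsilon=1/\log d$, and first take $\alpha'=\alpha$. We write $\eta_d$ for bounds that tend to zero as $d\to\infty$, uniformly on the compact parameter set. Terms $o(1)$ refer to $n\to\infty$.

**Step 1: the weights.** Let $\bar\ell_k=\max(\ell_k/m^\alpha,\varepsilon)$. By (A.1), (A.2) and Lemma 2(b),

$$
\|\hat S_k-\bar\ell_k\|_2\le Cd^{-\alpha/4}+o(1). \tag{D.3}
$$

Both variables are at least $\varepsilon$, so

$$
\|\hat S_k^{-1}-\bar\ell_k^{-1}\|_4\le C\varepsilon^{-3/2}d^{-\alpha/8}+o(1)=\eta_d+o(1).
$$

The variable $\hat S_k$ is $\mathcal F_{k-1}$-measurable, and $\mathbb E(m^\alpha/\ell_k)\le C$. Let the weights $w_k$ be identically $1$, or equal to $1/\hat S_k$. For regular $g$, Lemma 4 gives

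$$
\limsup_n\ \delta_n\Big\|\sum_{k=1}^Nw_kW_k(g)\Big\|_2\le C\|g\|_*, \tag{D.4}
$$

with $C$ independent of $d$ and $g$.

Now consider

$$
m^{\alpha/2}U_k^\theta-m^{-\alpha/2}W_k(g_\theta)/\bar\ell_k .
$$

On $\{\ell_k\ge\varepsilon m^\alpha\}$ it tends to zero in $L^2$, by Lemma 5 and uniform integrability. The complementary event has probability at most $C\varepsilon^{q_0/2}$. By Lemmas 4 and 5, this event contributes at most $C\varepsilon^{q_0/2-1}+o(1)$ to the second moment. Replacing $\bar\ell_k$ by $\hat S_k$ costs $\eta_d+o(1)$ in $L^2$.

The errors are martingale differences, so (B.4) yields

$$
\Big\|V_n-\delta_n\mathbb E\Big[\sum_{k=1}^N\big(W_k(g_\alpha),\ W_k(g_\theta)/\hat S_k\big)^\top\,\Big|\,\mathcal O\Big]\Big\|_2\le\eta_d+o(1). \tag{D.5}
$$

**Step 2: the projection.** Consider one coordinate of (D.5), with function $g_\bullet\in\{g_\alpha,g_\theta\}$ and its weights $w_k$. Let $(b_1,\dots,b_d)$ be the corresponding row of $B_d^\top\Sigma_d^{-1}$.

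Apply Proposition 2 at the limiting parameter. There is a finite combination $g_{\rm mv}$ of functions $G_v+G_{v'}$ such that, for all large $R$,

$$
g_\bullet=g_{\rm mv}+\sum_{i\le d}b_ig_{i,R}+g,\qquad\|g\|_*\le\{\mathrm{tr}(J-J^{(d)})\}^{1/2}+1/d .
$$

The weights are bounded, $\mathcal O$-measurable and constant on each of the $d$ groups. They can therefore be taken out of the conditional expectation, group by group.

By Lemma 6, $g_{\rm mv}$ contributes $o(1)$. By (D.4), $g$ contributes at most $\eta_d+o(1)$. By Lemma 7, each $W_k(g_{i,R})$ can be replaced by the observable $D_{\lfloor n/i\rfloor}(\Pi^k)$, at a total cost of $C_dR^{(\alpha-1)/2}+o(1)$. Letting $R\to\infty$ gives

$$
\limsup_n\|V_n-\delta_n\Psi_d(\vartheta)\|_2\le\eta_d .
$$

**Step 3: the slope.** By (D.1),

$$
\hat I_d=\frac1N\sum_{k=1}^N\mathrm{diag}(1,1/\hat S_k)\,J^{(d)}\,\mathrm{diag}(S(t_k),1)+o_{L^1}(1).
$$

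For $t\in[t_{k-1},t_k]$, the bound (D.3) also holds with $\max(S(t),\varepsilon)$ in place of $\bar\ell_k$. Since $\mathbb ES(t)^{-q_0/2}\le C$, it follows that

$$
\mathbb E|\hat S_k^{-1}-S(t)^{-1}|+\mathbb E|S(t_k)/\hat S_k-1|\le\eta_d+o(1).
$$

With Lemma 2(b) and Proposition 2(c), this gives $\limsup_n\mathbb E|\hat I_d-I|\le\eta_d$.

**Step 4: uniformity.** For fixed $d$, both $\delta_n\Psi_d(\vartheta)$ and $\hat I_d$ are combinations of finitely many group sums that are bounded in $L^1$. Replacing $\alpha$ by $\alpha'$ changes their coefficients by at most a deterministic $o(1)$, because $n^{\alpha'-\alpha}\to1$ uniformly. So the bounds of Steps 2 and 3 hold in $L^1$ with the supremum over $\alpha'$ inside the expectation.

These bounds hold along every convergent sequence of parameters, hence uniformly on compact sets. A diagonal argument over $d$ and over a compact exhaustion of $\Theta$ produces $d_n$. ∎

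*Proof of Theorem 2.* Fix $\vartheta$. Put $\vartheta_h=\vartheta+\Xi_nh$, and let $p_h$ be the probability mass function of the data under $\vartheta_h$. Define the statistics $V=\delta_n\Psi_{d_n}(\vartheta)$ and $\hat I=\hat I_{d_n}$, with all constants evaluated at $\vartheta$.

For bounded $h$, the normalizations at $\vartheta_h$ and at $\vartheta$ differ by factors $1+o(1)$. Apply Proposition 1 at $\vartheta_h$ with $\alpha'=\alpha$, and use (5). Uniformly for bounded $h$,

$$
\mathbb E_{\vartheta_h}|\nabla_h\log p_h-V+\hat Ih|\to0,\qquad\mathbb E_{\vartheta_h}|\hat I-I(\vartheta_h)|\to0. \tag{D.6}
$$

Here $I(\vartheta_h)$ is the matrix (2) at the parameter $\vartheta_h$. By Lemma 5, $(V,\hat I)$ is therefore tight under each sequence $\vartheta_h$.

On the set $E_R=\{|V|+|\hat I|\le R\}$, differentiate

$$
p_{th}\exp\big(-t\,h^\top V+\tfrac12t^2h^\top\hat Ih\big)
$$

with respect to $t\in[0,1]$. The exponential factor is bounded above and below on $E_R$, so (D.6) gives

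$$
\sum_{E_R}\big|p_h-p_0\exp\big(h^\top V-\tfrac12h^\top\hat Ih\big)\big|\to0. \tag{D.7}
$$

This proves the expansion for each fixed $h$.

Put $\Lambda_n(h)=p_h/p_0$. Then

$$
\mathbb E_\vartheta|\nabla\Lambda_n^{1/q_0}(h)|^{q_0}=q_0^{-q_0}\,\mathbb E_{\vartheta_h}|\nabla_h\log p_h|^{q_0},
$$

which is bounded on bounded sets by Lemma 5. Since $q_0>2$, Morrey's inequality gives stochastic equicontinuity. So the expansion is locally uniform.

We identify the limit law by the invariance argument for mixed normality (Jeganathan, 1995; Le Cam and Yang, 2000). First, the law of $I$ is continuous in $\vartheta$. Indeed, by Lemma 1, (A.1) and Lemma 2(b), $I$ can be approximated in $L^1$, locally uniformly, by continuous functions of $\vartheta$ and finitely many variables $K_r(X(s_i))$. These variables are bounded. Their joint moments are continuous in $\vartheta$, because $\mathcal A$ preserves the polynomials of each bounded degree and depends continuously on $\vartheta$, as do the stationary moments.

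By (D.6), the limit law of $\hat I$ under $\vartheta_h$ is thus the law of $I$, for every $h$. Let $(V^*,I)$ be a subsequential limit of $(V,\hat I)$ under $\vartheta$. Apply (D.7) with a continuous cutoff in $(V,\hat I)$, and then remove the cutoff using tightness under $\vartheta_h$. For bounded continuous $f\ge0$ we obtain

$$
\mathbb E\big[f(I)\exp(h^\top V^*-\tfrac12h^\top Ih)\big]=\mathbb Ef(I),\qquad h\in\mathbb R^2 .
$$

Hence the conditional law of $V^*$ given $I$ is $\mathcal N(0,I)$. Since $V_n-V=o_P(1)$, the theorem follows. ∎

*Proof of Theorem 3.* We control the tails of $\Lambda_n$, following the approach of Ibragimov and Has'minskii (1981). Let $\mathcal K'\subset\Theta$ be a compact neighbourhood of $\mathcal K$, and put $\gamma=\sup_{\mathcal K'}|\alpha'-\alpha|<1$. For $\vartheta_h=(\alpha_h,\theta_h)\in\mathcal K'$, put $\chi(h)=m^{|\alpha_h-\alpha|/2}$.

If $|\alpha_h-\alpha|\le1/\log m$, then $\chi(h)$ is bounded. Otherwise $|h|\ge(\delta_n\log m)^{-1}\ge m^{1/2}$ for large $n$. In both cases,

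$$
\chi(h)\le C(1+|h|)^\gamma .
$$

Take $d=2$ in (D.2), and define the event

$$
E=\Big\{\Big|\delta_n\sum_kD^k(\vartheta)\Big|\le M,\ \ \|\bar C^{-1}\|\le M\Big\}.
$$

For large $M$ and $n$, its probability under $\vartheta$ is close to one. On $E$, (D.2) gives

$$
\Big|\delta_n\sum_kD^k(\vartheta_h)\Big|\ge\frac{|h|}{2M}\qquad\text{whenever }|h|\ge2M^2 .
$$

Under $\vartheta_h$, Lemma 3 bounds the $L^q$ norm of the left side by $C\chi(h)$. Since $\gamma<1$ and $q$ is arbitrary, $P_{\vartheta_h}(E)$ decays faster than every power of $|h|$, uniformly for large $n$.

By Lemma 5, $\nabla_h\log p_h$ has $L^{q_0}$ norm at most $C\chi(h)$ under $\vartheta_h$. Fix $2<q_1<q_0$. Let $\square$ be a unit square that meets $\{h:\vartheta_h\in\mathcal K\}$. For large $n$, all its points satisfy $\vartheta_h\in\mathcal K'$. Apply Morrey's inequality to $\Lambda_n^{1/q_1}$, and then Hölder's inequality:

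$$
\mathbb E_\vartheta\Big[\mathbf 1_E\sup_\square\Lambda_n\Big]\le C\int_\square\mathbb E_{\vartheta_h}\big[\mathbf 1_E(1+|\nabla_h\log p_h|^{q_1})\big]dh\le C\int_\square\chi(h)^{q_1}P_{\vartheta_h}(E)^{1-q_1/q_0}dh .
$$

Summing over a grid of squares gives, with $H_R=\{h:|h|>R,\ \vartheta_h\in\mathcal K\}$,

$$
\mathbb E_\vartheta\Big[\mathbf 1_E\Big(\sup_{H_R}\Lambda_n+\int_{H_R}\Lambda_n\,dh\Big)\Big]\le C_M/R. \tag{D.8}
$$

Since $\Lambda_n(0)=1$, (D.8) shows that the normalized maximum likelihood estimator is tight. The locally uniform expansion in Theorem 2 and the positive definiteness of $I$ then give the first assertion.

For the second, the same expansion identifies the unnormalized posterior density on bounded sets, because the prior density is continuous and positive at $\vartheta$. The mass outside these sets is negligible, by (D.8) and the boundedness of the prior density. Normalizing gives convergence in total variation. ∎

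*Proof of Theorem 4.* By Theorem 1, $|\tilde\alpha_n-\alpha|\le(\log n)^{-2}$ with probability tending to one. Proposition 1 therefore applies with $\alpha'=\tilde\alpha_n$. By (5),

$$
\Xi_n^{-1}(\hat\vartheta_n-\vartheta)=\hat I_{d_n}^{-1}\,\delta_n\Psi_{d_n}(\vartheta)=I^{-1}V_n+o_P(1).
$$

Theorem 2 gives the limit law. ∎
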